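# An elementary proof of the delay master stability conditions for phase or frequency delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processing delay can destabilize a synchronized network of inertial oscillators. For undirected networks whose linearization splits into Laplacian modes, Börner et al. stated exact linear stability conditions when either the phases or the frequencies are delayed. The conditions assume positive damping and a specified range of the stiffness, and they rest on Pontryagin's theory of exponential polynomials. Here we prove them, under the same hypotheses, from a few real inequalities and the intermediate value theorem. One correction is needed. For frequency delay, the decisive roots must be chosen nearest to the natural frequency on a logarithmic scale. An example shows that choosing them by ordinary distance can classify an unstable state as stable.

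---

***Introduction.*** Controllers in power grids and other oscillator networks act on measurements that are already out of date. Whether synchrony survives this lag depends on the infinitely many roots of a transcendental characteristic equation. Börner et al. [1] used the master stability formalism [2] to split the problem into scalar second-order equations. They then obtained exact conditions by quoting criteria of Bhatt and Hsu [3]. The splitting is linear algebra, so the difficulty lies in the quoted criteria.

Such criteria are traditionally derived from Pontryagin's theorems on real and interlacing zeros [4–6]. The shortest alternatives we know use Nyquist's winding number [7], or follow roots across the imaginary axis as a parameter varies [8–10]. A general treatment of the second-order case is given in Ref. [11]. These alternatives count the roots in the right half-plane. They need a bound on those roots, the argument principle or Rouché's theorem, a reference count, and the direction of each crossing.

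The proof below does not count roots and uses no theorem of complex analysis. The stiffness of a mode enters only the real part of its characteristic equation. The imaginary part is, up to a factor, convex in the growth rate, so it vanishes along a continuous arc. When the stability condition fails, the intermediate value theorem produces an unstable root on this arc or on the real axis. When the condition holds, direct estimates exclude such roots.

Two ingredients have precedents. Solving for a parameter and following the curve on which it is real is the root locus idea [12]. Direct work with real and imaginary parts goes back at least to Hayes [13] for first-order equations. It also appears in Wang's note [14] and, for inertial oscillators, in the work of Prousalis and Wetzel [15].

***Main application.*** The principal example of Ref. [1] is the droop-controlled inverter grid

$$
\ddot\varphi_i=-\tilde\alpha\dot\varphi_i+\tilde\beta\Big(P_i^d-\sum_jK_{ij}\sin(\varphi_i^\tau-\varphi_j^\tau)\Big),\tag{1}
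$$

where $\varphi_i^\tau(t)=\varphi_i(t-\tau)$ and $\tilde\alpha,\tilde\beta,\tau>0$. Take a connected undirected grid and a synchronous state $\varphi^*$ whose edge weights $K_{ij}\cos(\varphi_i^*-\varphi_j^*)$ are positive. Let $\lambda_N$ be the largest eigenvalue of the Laplacian with these weights. Then $\varphi^*$ is linearly asymptotically stable, up to a common phase shift, exactly when

$$
\tilde\beta\lambda_N<\sqrt{(y_1/\tau)^4+\tilde\alpha^2(y_1/\tau)^2},\qquad y_1=\tilde\alpha\tau\cot y_1,\quad 0<y_1<\pi.\tag{2}
$$

This is a special case of the theorem below.

***Derivation.*** The general model is

$$
\ddot\varphi_i=f_i(\varphi_i,\dot\varphi_i)+f^\tau(\varphi_i^\tau,\dot\varphi_i^\tau)+\sum_{j=1}^NA_{ij}\big[g(\Delta\varphi_{ij},\Delta\dot\varphi_{ij})+g^\tau(\Delta\varphi_{ij}^\tau,\Delta\dot\varphi_{ij}^\tau)\big],\tag{3}
$$

with $\tau>0$, $A_{ij}=A_{ji}$ and $\Delta\varphi_{ij}=\varphi_j-\varphi_i$. A synchronous state is a fixed point $\varphi^*$. As in Ref. [1], we make two assumptions at $\varphi^*$:

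1. The Jacobians of $f_i$ and $f^\tau$ do not depend on the node.
2. The Jacobians of $g$ and $g^\tau$ depend on the edge only through a common real factor $\mathrm w_{ij}=\mathrm w_{ji}$.

The network then enters the linearization only through the symmetric Laplacian $(\mathcal Lu)_i=\sum_j\mathrm w_{ij}A_{ij}(u_i-u_j)$. Its eigenvalues are $\lambda_1,\dots,\lambda_N$, where $\lambda_1=0$ belongs to the constant vector. In an eigenbasis, the linearization splits into the blocks

$$
\ddot\theta_k+a_k\dot\theta_k+b_k\theta_k+a_k^\tau\dot\theta_k^\tau+b_k^\tau\theta_k^\tau=0.\tag{4}
$$

Their real coefficients are computed in Sec. I of the Supplemental Information (SI).

Following Ref. [1], put $\mathcal N=\{2,\dots,N\}$ if $f^\tau=0$ and $\mathcal N=\{1,\dots,N\}$ otherwise. Call $\varphi^*$ *stable* if every block with $k\in\mathcal N$ is asymptotically stable.

We quote one standard fact: a linear retarded equation with constant coefficients and constant delay is asymptotically stable if and only if all its characteristic roots have negative real part [5, 16]. For Eq. (4), these roots, multiplied by $\tau$, are the zeros of

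$$
\mathcal H(z)=(z^2+az+b)e^z+cz+d,\qquad (a,b,c,d)=(a_k\tau,\ b_k\tau^2,\ a_k^\tau\tau,\ b_k^\tau\tau^2).\tag{5}
$$

Write $R(y)=\sqrt{(y^2-b)^2+a^2y^2}$. We suppress the index $k$ on $\mathcal H$, $R$ and the numbers $y_m$ below.

**Theorem.** *Let assumptions 1 and 2 hold, and let $a_k>0$ for all $k\in\mathcal N$.*

*(i) Phase delay. Suppose that $a_k^\tau=0$ and $-a_k<b_k\tau\le0$ for all $k\in\mathcal N$. Then $\operatorname{Im}\mathcal H(iy)$ has exactly one zero $y_1$ in $(0,\pi]$. The state is stable if and only if*

$$
-b_k<b_k^\tau<\frac{R(y_1)}{\tau^2}\qquad\text{for all }k\in\mathcal N.\tag{6}
$$

*(ii) Frequency delay. Suppose that $b_k^\tau=0$ and $b_k>0$ for all $k\in\mathcal N$. Then the positive zeros of $\operatorname{Re}\mathcal H(iy)$ consist of one point $y_m$ in each interval $I_m=\{y>0:|y-m\pi|<\pi/2\}$, $m=0,1,\dots$. Let the decisive roots $y^*$ and $y^{**}$ minimize $|\ln(y_m/\sqrt b)|$ over odd and even $m$, respectively. The state is stable if and only if*

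$$
-\frac{R(y^{**})}{y^{**}}<a_k^\tau\tau<\frac{R(y^*)}{y^*}\qquad\text{for all }k\in\mathcal N.\tag{7}
$$

This is the result of Ref. [1], except that $|y_m-\sqrt b|$ is minimized there. With that choice, Eq. (7) remains necessary but is not always sufficient (SI, Sec. II).

It is enough to prove the theorem for one block. Call a zero $z=x+iy$ of $\mathcal H$ *unstable* if $x\ge0$. By conjugation, we may always take $y\ge0$. The equation $\mathcal H(z)=0$ reads

$$
b=Q(z):=-z^2-az-(cz+d)e^{-z}.
$$

Let $\operatorname{sinc}y=(\sin y)/y$, with $\operatorname{sinc}0=1$. Then

$$
\operatorname{Re}Q=y^2-x^2-ax-e^{-x}\big[(cx+d)\cos y+cy\sin y\big],\tag{8}
$$

$$
\operatorname{Im}Q=-ye^{-x}E(x,y),\qquad E(x,y):=(2x+a)e^x+c\cos y-(cx+d)\operatorname{sinc}y.\tag{9}
$$

The following lemma supplies unstable roots for both kinds of delay.

**Lemma.** *Let $a>0$, and suppose that $E(0,y)\le0$ on $[y_-,y_+]$. For $y$ in this interval, $E(\cdot,y)$ has a largest zero $X(y)\ge0$, and $q(y):=Q(X(y)+iy)$ is real. If $q(y_+)\ge b$, and either $q(y_-)\le b$ or $y_-=0$, then an unstable root exists.*

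*Proof.* On $x\ge0$, the function $E(\cdot,y)$ is strictly convex, starts at a nonpositive value and tends to $+\infty$. Hence $X(y)$ exists, and for $x>0$ the sign of $E(x,y)$ is that of $x-X(y)$. For fixed $x>0$, each of the inequalities $X(y)<x$ and $X(y)>x$ therefore persists under small changes of $y$. So $X$ is continuous. Thus $q$ is continuous, and it is real by Eq. (9).

If $q(y_-)\le b\le q(y_+)$, then $q$ takes the value $b$. In the remaining case, $y_-=0$ and $Q(X(0))>b$. Since $Q(x)\to-\infty$ as $x\to+\infty$, the value $b$ is then taken on the positive real axis. ∎

If $E(0,y)=0$ and $c\operatorname{sinc}y\le0$, then $X(y)=0$, because $E$ is then strictly increasing in $x\ge0$. We use this to evaluate $q(y_+)$.

***Phase delay.*** Here $c=0$ and $-a<b\le0$. On $(0,\pi)$ we have

$$
\operatorname{Im}\mathcal H(iy)=(b-\psi(y))\sin y,\qquad \psi(y):=y^2-ay\cot y,
$$

while $\operatorname{Im}\mathcal H(i\pi)=-a\pi\ne0$. The function $\psi$ increases strictly from $-a$ to $+\infty$, and $\psi(\pi/2)>0$. So $y_1$ exists, is unique and is less than $\pi/2$. From $\psi(y_1)=b$ we get $R(y_1)=a/\operatorname{sinc}y_1$. Condition (6) thus says

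$$
d>-b\qquad\text{and}\qquad d\operatorname{sinc}y_1<a.\tag{10}
$$

*Sufficiency.* Assume Eq. (10), so that $d>0$. There is no real root $x\ge0$, because

$$
b-Q(x)=x^2+ax+b+de^{-x}>ax+b(1-e^{-x})\ge(a+b)x\ge0.
$$

An unstable root with $y>0$ would have $E(x,y)=0$, whence

$$
d\operatorname{sinc}y=(2x+a)e^x\ge a>d\operatorname{sinc}y_1.
$$

This forces $y<y_1$, since $\operatorname{sinc}$ decreases to $2/\pi$ on $[0,\pi/2]$ and stays below $2/\pi$ afterwards. In particular, $\cot y>0$. Eliminating $d$ from Eq. (8) gives the contradiction

$$
b=y^2-x^2-ax-(2x+a)\,y\cot y\le\psi(y)<\psi(y_1)=b.
$$

*Necessity.* If $d\le-b$, then $Q(0)\ge b$, and $Q(x)\to-\infty$ gives a real root $x\ge0$. If $d\operatorname{sinc}y_1\ge a$, choose $y_+\in[y_1,\pi)$ with $d\operatorname{sinc}y_+=a$. Then $E(0,y)\le0$ on $[0,y_+]$ and $X(y_+)=0$. Hence

$$
q(y_+)=y_+^2-d\cos y_+=\psi(y_+)\ge b,
$$

and the lemma, with $y_-=0$, gives an unstable root. This proves (i). ∎

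***Frequency delay.*** Here $d=0$ and $b>0$. The function $\operatorname{Re}\mathcal H(iy)=(b-y^2)\cos y-ay\sin y$ has the same positive zeros as

$$
\chi(y):=y-b/y+a\tan y.
$$

On each $I_m$, the function $\chi$ increases strictly from $-\infty$ to $+\infty$, so it has exactly one zero $y_m$ there. At this zero, $R(y_m)/y_m=a/|\cos y_m|$. Moreover,

$$
R(y)^2/y^2=a^2+(y-b/y)^2=a^2+4b\sinh^2\!\big(\ln(y/\sqrt b)\big).\tag{11}
$$

So $y^*$ and $y^{**}$ minimize $R(y_m)/y_m$ over odd and even $m$. Since $\cos y_m$ has sign $(-1)^m$, condition (7) says that $a+c\cos y_m>0$ for every $m$.

Call a connected component of $\{y\ge0:a+c\cos y\le0\}$ a *band*. Bands exist only if $|c|\ge a$. In that case, put

$$
\delta=\arccos(a/|c|),\qquad s=\sqrt{c^2-a^2}=a\tan\delta.
$$

The bands are the intervals $[y_-,y_+]$ with $y_-=\max(m\pi-\delta,0)$ and $y_+=m\pi+\delta$. Here $m\ge0$ is odd if $c>0$ and even if $c<0$. On a band, $|c\sin y|\le s$, and $c\sin(m\pi\pm\delta)=\mp s$.

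Condition (7) fails exactly when some band contains its $y_m$. Since $\chi$ is increasing on $I_m$, a band contains $y_m$ exactly when

$$
y_-(y_--s)\le b\le y_+(y_++s).\tag{12}
$$

It remains to show that an unstable root exists if and only if some band satisfies Eq. (12).

*An unstable root implies Eq. (12).* The root is nonzero because $b>0$. Dividing $\mathcal H(z)=0$ by $ze^z$ and taking real and imaginary parts gives

$$
-c\cos y=e^x\Big(a+x+\frac{bx}{|z|^2}\Big),\qquad y-\frac{by}{|z|^2}=ce^{-x}\sin y.\tag{13}
$$

The first equation puts $y$ in a band. If $y_->0$, the second gives

$$
y_--b/y_-\le y-b/y\le y-by/|z|^2\le s.
$$

This is the left inequality of Eq. (12), which is trivial if $y_-=0$.

For the right inequality, the mean value theorem gives

$$
0\le-(a+c\cos y)=c\cos y_+-c\cos y\le s(y_+-y).
$$

Using $ax\ge axe^{-x}$ and $xe^{-x}\le1$ in Eq. (8), we conclude that

$$
b\le y^2-xe^{-x}(a+c\cos y)+sy\le y^2+s(y_+-y)+sy\le y_+(y_++s).
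$$

*Equation (12) implies an unstable root.* On the band, $E(0,y)=a+c\cos y\le0$. At its upper end, $X(y_+)=0$, so $q(y_+)=y_+(y_++s)\ge b$. The lemma gives an unstable root unless $y_->0$ and $q(y_-)>b$.

In that case, $z=X(y_-)+iy_-$ satisfies Eq. (13) with the positive number $q(y_-)$ in place of $b$. Since $-c\cos y_-=a$, the first equation forces $X(y_-)=0$. But then $q(y_-)=y_-(y_--s)\le b$, a contradiction. This proves (ii) and completes the proof of the theorem. ∎

***Networks.*** We now apply the theorem to the two grid models of Ref. [1]. In both, we assume a connected undirected grid with positive edge weights $K_{ij}\cos(\varphi_i^*-\varphi_j^*)$, so that $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

For the inverter model (1), we have $a_k=\tilde\alpha$, $b_k=a_k^\tau=0$ and $b_k^\tau=\tilde\beta\lambda_k$. The lower bound in Eq. (6) holds for every $k\ge2$, and the upper bound does not depend on $k$. This proves Eq. (2).

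With $\nu=y_1/\tau$, the equation for $y_1$ becomes $\tau=\nu^{-1}\arctan(\tilde\alpha/\nu)$. The right side is a decreasing bijection of $(0,\infty)$. Hence Eq. (2) is equivalent to $\tau<\tau_c$, where

$$
\tau_c=\nu_c^{-1}\arctan(\tilde\alpha/\nu_c),\qquad \nu_c^4+\tilde\alpha^2\nu_c^2=\tilde\beta^2\lambda_N^2,\quad \nu_c>0.
$$

The decentral smart grid control (DSGC) model [17] is

$$
\ddot\varphi_i=P_i-\alpha\dot\varphi_i-\gamma\dot\varphi_i^\tau+\sum_jK_{ij}\sin(\varphi_j-\varphi_i),\qquad\alpha,\gamma>0.
$$

It has $(a,b,c,d)=(\alpha\tau,\lambda_k\tau^2,\gamma\tau,0)$, so Eq. (7) reduces to $\gamma\tau<R(y^*)/y^*$. The mode $k=1$, which has $b=0$, obeys the same criterion up to a common phase shift (SI, Sec. III).

If $\gamma<\alpha$, there are no bands, and the state is stable for every delay. Otherwise put

$$
\delta=\arccos(\alpha/\gamma),\qquad\kappa=\sqrt{\gamma^2-\alpha^2},\qquad\nu_\pm(\lambda)=\tfrac12\big(\sqrt{\kappa^2+4\lambda}\pm\kappa\big).
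$$

By Eq. (12), mode $k$ fails to be stable exactly when, for some odd $m\ge1$,

$$
m\pi-\delta\le\tau\nu_+(\lambda_k)\qquad\text{and}\qquad\tau\nu_-(\lambda_k)\le m\pi+\delta.
$$

The endpoints are switching delays of the kind studied in Ref. [8]. Since $\nu_-\le\nu_+$ and $\nu_+$ increases with $\lambda$, stability is first lost at

$$
\tau_c=\frac{\pi-\delta}{\nu_+(\lambda_N)}.
$$

For the DSGC model, this confirms the conjecture of Ref. [1] that $\lambda_N$ determines the first stability window.

***Conclusion.*** For pure phase or pure frequency delay, and in the parameter ranges of Ref. [1], the linear stability conditions follow from one convexity lemma and a few inequalities. The argument needs no separate treatment of multiple roots or of parameters on the stability boundary. It also identifies the correct decisive roots for frequency delay. In that case, Eq. (12) gives an equivalent test that requires no numerical root finding.

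## References

[1] R. Börner, P. Schultz, B. Ünzelmann, D. Wang, F. Hellmann, and J. Kurths, *Delay master stability of inertial oscillator networks*, arXiv:1911.09730 (version of November 2019).

[2] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).

[3] S. J. Bhatt and C. S. Hsu, J. Appl. Mech. **33**, 113 (1966).

[4] L. S. Pontryagin, Amer. Math. Soc. Transl. (2) **1**, 95 (1955).

[5] R. Bellman and K. L. Cooke, *Differential-Difference Equations* (Academic Press, 1963).

[6] B. Cahlon and D. Schmidt, J. Comput. Appl. Math. **170**, 79 (2004).

[7] H. Nyquist, Bell Syst. Tech. J. **11**, 126 (1932).

[8] K. L. Cooke and Z. Grossman, J. Math. Anal. Appl. **86**, 592 (1982).

[9] H. Matsunaga, Arch. Math. (Brno) **59**, 77 (2023).

[10] J. Nishiguchi, *Stability region and critical delay*, arXiv:2109.10426 (2021).

[11] E. Malakhovski and L. Mirkin, Automatica **42**, 1041 (2006).

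[12] W. R. Evans, Trans. AIEE **69**, 66 (1950).

[13] N. D. Hayes, J. London Math. Soc. **25**, 226 (1950).

[14] Z. J. Wang, arXiv:1404.4763 (2014).

[15] D. Prousalis and L. Wetzel, Phys. Rev. E **105**, 014210 (2022).

[16] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, 1993).

[17] B. Schäfer, C. Grabow, S. Auer, J. Kurths, D. Witthaut, and M. Timme, Eur. Phys. J. Spec. Top. **225**, 569 (2016).

---

# Supplemental Information

## I. Coefficients of the blocks

Let $F_\varphi,F_\omega$ be the partial derivatives of $f_i$ at the fixed point. Let $\mathrm w_{ij}G_\varphi,\mathrm w_{ij}G_\omega$ be those of $g$ on the edge $ij$. A superscript $\tau$ marks the corresponding numbers for $f^\tau$ and $g^\tau$. The linearization of Eq. (3) in $u=\varphi-\varphi^*$ is

$$
\ddot u=(F_\varphi-G_\varphi\mathcal L)u+(F_\omega-G_\omega\mathcal L)\dot u+(F_\varphi^\tau-G_\varphi^\tau\mathcal L)u^\tau+(F_\omega^\tau-G_\omega^\tau\mathcal L)\dot u^\tau.
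$$

Expanding $u=\sum_k\theta_kv_k$ in an orthonormal eigenbasis of $\mathcal L$, as in Refs. [1, 2], gives Eq. (4) with

$$
a_k=\lambda_kG_\omega-F_\omega,\quad b_k=\lambda_kG_\varphi-F_\varphi,\quad a_k^\tau=\lambda_kG_\omega^\tau-F_\omega^\tau,\quad b_k^\tau=\lambda_kG_\varphi^\tau-F_\varphi^\tau.
$$

Equation (S.1) of Ref. [1] lists the opposite signs. The signs above are the ones consistent with Eq. (4).

The supplement of Ref. [1] also allows couplings whose derivatives with respect to the two nodes are opposite. Their linearization depends only on differences between nodes, so the same calculation applies. More generally, the proof in the main text applies to any block of the form (4) with $a_k>0$ and the coefficient conditions of (i) or (ii).

## II. Decisive roots

By Eq. (11), the roots $y^*$ and $y^{**}$ of the theorem give the tightest bounds in Eq. (7). Any other choice of an odd and an even root therefore gives a necessary condition.

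Suppose that $y_m\le\sqrt b\le y_{m+2}$. The logarithmic rule prefers $y_{m+2}$ when $\sqrt b$ exceeds the geometric mean of the two roots. The rule of Ref. [1] does so when $\sqrt b$ exceeds their arithmetic mean. The two rules agree, and the original statement holds as printed, unless some block satisfies

$$
\sqrt{y_my_{m+2}}\le\sqrt b\le\tfrac12(y_m+y_{m+2})\qquad\text{for some }m.
$$

In this range the original statement can fail. Take

$$
\mathcal H(z)=(z^2+6z+39)e^z+8z.
$$

This is the only block with $k\in\mathcal N$ for two nodes with $\tau=1$, $A_{12}=1/2$, $f_i=-6\dot\varphi_i$, $f^\tau=0$, $g=39\,\Delta\varphi_{ij}$ and $g^\tau=8\,\Delta\dot\varphi_{ij}^\tau$. The function $\chi(y)=y-39/y+6\tan y$ has the following values, rounded to two decimals:

| $y$ | 3.9 | 4.0 | 8.7 | 8.9 |
|---|---|---|---|---|
| $\chi(y)$ | −0.42 | 1.20 | −1.10 | 1.04 |

Hence $3.9<y_1<4$ and $8.7<y_3<8.9$. Since $\sqrt{39}<6.3<(y_1+y_3)/2$, ordinary distance selects $y_1$. Equation (11) gives

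$$
\frac{R(y_3)^2}{y_3^2}<36+4.52^2<8^2<36+5.75^2<\frac{R(y_1)^2}{y_1^2}.
$$

Thus the rule of Ref. [1] predicts stability, whereas $c=8>R(y_3)/y_3$ shows that an unstable root exists. Numerically, it lies near $0.064+8.80\,i$.

This correction concerns the statement in Ref. [1]. We have not checked the wording of Ref. [3], and we claim no priority for the corrected scalar criterion.

## III. Longitudinal mode of the DSGC model

For $k=1$, the DSGC model has $b=d=0$ and $a,c>0$, so that

$$
\mathcal H(z)=z\big[(z+a)e^z+c\big].
$$

The root $z=0$ is simple because $a+c>0$. It represents a common shift of all phases and is disregarded.

Since $c>0$, every band has odd $m$, and hence $y_->0$. On the corresponding intervals $I_m$, the function $\chi$ still increases from $-\infty$ to $+\infty$. The two implications proved after Eq. (12) hold unchanged for nonzero roots. In particular, the root supplied by the lemma is nonzero, because its imaginary part is at least $y_-$.

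A nonzero unstable root therefore exists exactly when some band satisfies Eq. (12). Equivalently, $c\ge R(y_m)/y_m$ for some odd $m$. Since $R(y)/y=\sqrt{a^2+y^2}$ is now increasing, the stability condition is $\gamma\tau<R(y^*)/y^*$ with $y^*=y_1$.
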